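\documentclass{article}
\usepackage[scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{A One-Phase Proof of Exponential Convergence of (Stochastic) Gradient
Descent for Separable Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large step sizes speed up gradient descent on separable logistic regression,
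usually at the price of an oscillating loss. Kale, Manupriya, Marion, Bach and
Raj found a schedule, fixed in advance, under which the loss decreases at every
step and is at most $Ct^{2/3}\exp(-ct^{1/3})$. Their proof follows the schedule
through three phases, estimates the two crossing times, and bounds the
cumulative step size from both sides. We give a short, self-contained proof that
needs none of these steps. After a constant is added to the logarithm of the
cumulative step size, its cube grows by at least a fixed amount at every
iteration, and this one inequality gives the rate. The proof covers every
initialization and yields the best possible $c$ for the schedule. We also derive
the two stochastic theorems of the same paper in a paragraph each.
\end{abstract}

\section{Introduction}

The step size of gradient descent (GD) is limited by the curvature of the
objective. When the curvature vanishes along the trajectory, ever longer steps
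become safe. The standard example is the logistic loss
\[
\cL(\w)=\frac1n\sum_{i=1}^n\ln\bigl(1+\exp(-y_i\x_i^\top\w)\bigr),
\qquad (\x_i,y_i)\in\R^d\times\{\pm1\},
\]
on data separable with margin $\gamma>0$. A small constant step size gives loss
$\widetilde{\mathcal O}(1/t)$ \citep{ji2018}. A large one, tuned to a horizon
$T$, gives $\widetilde{\mathcal O}(1/T^2)$ after a period in which the loss may
oscillate \citep{wu2024}.

\citet[Theorem 3.3]{kale2026} proved that a much faster rate is possible without
oscillation. Their step size $\eta_t$ is a function of
$S_{t-1}=\gamma^2\sum_{k<t}\eta_k$. They show that $\cL(\w_t)\le1/\eta_t$ for
all $t$, and that $\cL(\w_t)\le Ct^{2/3}\exp(-ct^{1/3})$. The first claim is a
short induction. Most of their proof is spent on the second, for two reasons.
The formula for $\eta_t$ contains a maximum whose active branch can change twice,
which leads to two crossing-time lemmas and three cases. Also, the eventual loss
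bound $2\ln^2(S_{t-1})/S_{t-1}$ is treated as a ratio, which calls for a lower
growth lemma for the denominator and an upper growth lemma for the numerator.
The crossing times must then be eliminated from both estimates.

One change of variable removes both difficulties. We put $r_t=\ln S_t+A$, with
the constant $A$ large enough that $r_t\ge2$ and that $r_t^2$ dominates both
branches of the maximum from $t=0$ on. Then, at all times,
\[
r_{t+1}\ge r_t+\frac{\gamma^2}{2r_t^2}
\qquad\text{and}\qquad
\cL(\w_{t+1})\le 2e^A\,r_t^2e^{-r_t}.
\]
Cubing the first inequality shows that $r_t^3$ grows at least linearly. Since
$r^2e^{-r}$ decreases for $r\ge2$, this lower bound is all that the second
inequality needs.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A one-phase proof for gradient descent (Section~\ref{sec:gd}).}
We prove the theorem of \citet{kale2026} for their exact schedule and any
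initialization. The two inequalities above replace their Lemmas A.1--A.4 and the
case analysis that follows them. We obtain $c=(3\gamma^2/2)^{1/3}$, which is
optimal for the schedule; their proof gives $(3\gamma^2/4)^{1/3}$. For the first
claim we keep their induction and prove its ingredients from scratch.

\item \textbf{Short proofs for stochastic gradient descent
(Sections~\ref{sec:sgd} and~\ref{sec:block}).}
The summed inequality used for GD also holds on every sample path of stochastic
gradient descent (SGD). Summing before taking expectations gives their Theorems
3.4 and 3.5 directly, with no separate estimate of the iterate at the start of a
block.
\end{enumerate}

\paragraph{Organization of the paper:}
Section~\ref{sec:rel} describes earlier work and what we take from it.
Section~\ref{sec:main} states the results with proof sketches, and
Section~\ref{sec:conc} concludes. The full proof of the main theorem consists of
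Section~\ref{sec:prelim} and Appendices~\ref{app:gd} and~\ref{app:adapted}. It
uses no cited result.

\section{Related Works}\label{sec:rel}

Step sizes that adapt to the current loss give fast rates for separable logistic
regression \citep{axiotis2023,zhang2025}, and so does line search
\citep{vaswani2025}. For large constant step sizes, the bound of \citet{wu2024}
on the length of the oscillatory phase has been sharpened by
\citet{crawshaw2026}, \citet{gong2026}, \citet{wen2026} and \citet{musat2026}.
These papers analyze other step-size rules. The only earlier proof we know of the
theorem considered here is that of \citet{kale2026}.

Several of our ingredients are known. \citet[Section 3]{ji2018} proved descent
under the condition $\eta\cL(\w)\le1$, and compared the iterates with a point at
logarithmic distance along the separating direction. We verify descent through an
identity for increments of the logistic loss that was used by
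\citet{collins2002}, which avoids a Hessian estimate. The summed inequality in
Lemma~\ref{lem:steps} is the usual squared-distance argument, in the form that
\citet{kale2026} adapted from \citet{wu2024}. From \citet{kale2026} we also take
the three algorithms, the induction for stability, the comparators for SGD, and
the observation that a sample with large loss is drawn with probability at least
$1/n$. Their Lemma A.1 cubes $\ln S_t$ in the last phase of the schedule. What we
add for GD is the shift, which makes that computation valid from the first
iteration and sufficient by itself.

\section{Gradient Schemes for the Logistic Loss}\label{sec:main}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Norms are Euclidean. We write $\z_i=y_i\x_i$ and
\[
\cL_i(\w)=\ln\bigl(1+e^{-\z_i^\top\w}\bigr),\qquad
q_i(\w)=\frac1{1+e^{\z_i^\top\w}},\qquad
F=\frac1n\sum_{i=1}^ne^{-\z_i^\top\w_0},
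\]
where $\w_0$ is the initial point. Thus $\cL=\frac1n\sum_i\cL_i$, and $F=1$ when
$\w_0=\mathbf0$.

\begin{assumption}\label{ass}
There are a unit vector $\w^\star$ and a number $\gamma>0$ such that
$\z_i^\top\w^\star\ge\gamma$ and $\|\z_i\|\le1$ for every $i$.
\end{assumption}

\noindent
The assumption is in force throughout. It implies $\gamma\le1$ and
$F\le e^{\|\w_0\|}$.

\paragraph{Properties of the Logistic Loss.}
Each $\cL_i$ is convex, with $\nabla\cL_i=-q_i\z_i$ and
$\cL_i=-\ln(1-q_i)>q_i$. Hence
\begin{equation}\label{eq:self}
\|\nabla f\|\le\min\{1,f\}\qquad\text{for each }f\in\{\cL,\cL_1,\dots,\cL_n\}.
\end{equation}
For $\beta\ge0$, let $\bu_\beta=\w_0+(\beta/\gamma)\w^\star$. The margin
condition and $\ln(1+x)\le x$ give
\begin{equation}\label{eq:comp}
\cL_i(\bu_\beta)\le e^{-\z_i^\top\w_0}e^{-\beta},
\qquad\text{and so}\qquad \cL(\bu_\beta)\le Fe^{-\beta}.
\end{equation}

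\subsection{Analysis with Gradient Descent}\label{sec:gd}

We study the iteration $\w_{t+1}=\w_t-\eta_t\nabla\cL(\w_t)$ with the schedule of
\citet{kale2026}:
\begin{equation}\label{eq:schedule}
\eta_0=\frac1{\ln2+\|\w_0\|},\qquad
\eta_{t+1}=\frac{S_t}{2M_t},\qquad\text{where}\quad
S_t=\gamma^2\sum_{k=0}^t\eta_k,\quad M_t=\max\{2F,\ \ln^2S_t\}.
\end{equation}
We need two known facts about steps that do not exceed the inverse loss. Both are
proved in Appendix~\ref{app:adapted}.

\begin{lemma}\label{lem:steps}
The following hold for positive step sizes.
\begin{enumerate}[label=(\alph*)]
\item If $\eta\cL(\w)\le1$, then $\cL(\w-\eta\nabla\cL(\w))<\cL(\w)$.
\item Suppose that $\w_{k+1}=\w_k-\eta_k\nabla f_k(\w_k)$ for all $k<t$, where
$f_k\in\{\cL,\cL_1,\dots,\cL_n\}$ and $\eta_kf_k(\w_k)\le1$. Then for every
$\bu\in\R^d$,
\[
\sum_{k<t}\eta_kf_k(\w_k)\le\|\w_0-\bu\|^2+2\sum_{k<t}\eta_kf_k(\bu).
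\]
\end{enumerate}
\end{lemma}

The main result is Theorem 3.3 of \citet{kale2026}, here with explicit constants.

\begin{theorem}\label{thm:gd}
Under Assumption~\ref{ass}, GD with the schedule \eqref{eq:schedule}, started at
any $\w_0\in\R^d$, has the following properties.
\begin{enumerate}
\item For all $t\ge0$, we have $\cL(\w_t)\le1/\eta_t$ and
$\cL(\w_{t+1})<\cL(\w_t)$.
\item For all $t\ge1$,
\[
\cL(\w_t)\le\frac{C\,t^{2/3}}{\exp(c\,t^{1/3})},\qquad
c=\Bigl(\frac{3\gamma^2}2\Bigr)^{1/3},
\]
where $C$ depends only on $\gamma$ and $\|\w_0\|$. For $\w_0=\mathbf0$ one can
take $C=60/\gamma^4$.
\end{enumerate}
\end{theorem}

\noindent
The full proof is in Appendix~\ref{app:gd}, followed by an example showing that
$c$ cannot be increased.

\begin{proof}[Proof sketch]
If the first claim holds before time $t$, then $\cL(\w_t)$ is below every earlier
loss. Lemma~\ref{lem:steps}(b) then bounds it by $(\ln^2S_{t-1}+2F)/S_{t-1}$,
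which is at most $1/\eta_t$. For the second claim, choose $A$ so that
$r_t=\ln S_t+A$ satisfies $r_t\ge2$ and $r_t^2\ge M_t+1$ at all times. Then
$r_{t+1}^3\ge r_t^3+c^3$, while $1/\eta_{t+1}$ is at most $2e^Ar_t^2e^{-r_t}$, a
decreasing function of $r_t$.
\end{proof}

\subsection{Analysis with Stochastic Gradient Descent}\label{sec:sgd}

Let $i_0,i_1,\dots$ be independent and uniform on $\{1,\dots,n\}$, and let
$\cF_t=\sigma(i_0,\dots,i_{t-1})$. For a tolerance $\varepsilon$, Adaptive SGD is
the iteration
\begin{equation}\label{eq:sgd}
\w_0=\mathbf0,\qquad \w_{t+1}=\w_t-\eta_t\nabla\cL_{i_t}(\w_t),\qquad
\eta_t=\min\Bigl\{\frac1\varepsilon,\ \frac1{\cL_{i_t}(\w_t)}\Bigr\}.
\end{equation}
We take $\varepsilon\in(0,1)$, since $\cL(\mathbf0)=\ln2$ already meets any
larger tolerance.

\begin{theorem}[{\citealp[Theorem 3.4]{kale2026}}]\label{thm:sgd}
Let $\tau=\inf\{t\ge0:\cL(\w_t)\le\varepsilon\}$ and
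$K=\frac{2n}{\gamma^2}\ln^2\frac{4n}\varepsilon$. Under Assumption~\ref{ass},
$\E[\tau]\le K$, and $\mP(\tau<K/\delta)\ge1-\delta$ for every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}[Proof sketch]
On every path, Lemma~\ref{lem:steps}(b) bounds $\sum_{t<T}\eta_t\cL_{i_t}(\w_t)$
by $(K+T)/(2n)$. Before time $\tau$, each term has conditional mean at least
$1/n$. Appendix~\ref{app:sgd} compares the two bounds.
\end{proof}

\subsection{Analysis with Block Adaptive SGD}\label{sec:block}

The block version does not take the target tolerance as an input. Fix
$\varepsilon_0,\delta\in(0,1)$ and set
\[
\varepsilon_k=\frac{\varepsilon_0}{2^k},\qquad
N_k=\Bigl\lceil\frac{4n}{\delta\gamma^2}
\ln^2\frac{8n}{\delta\varepsilon_k}\Bigr\rceil,\qquad
s_k=\sum_{j<k}N_j .
\]
Block Adaptive SGD is \eqref{eq:sgd} with $\varepsilon_k$ in place of
$\varepsilon$ at the times $s_k\le t<s_{k+1}$.

\begin{theorem}[{\citealp[Theorem 3.5]{kale2026}}, with explicit constants]
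\label{thm:block}
Given $\varepsilon\in(0,\varepsilon_0]$, let $k$ be the least index with
$\varepsilon_k\le\varepsilon$. Put
$\tau=\inf\{t\ge s_k:\cL(\w_t)\le\varepsilon_k\}$ and
$\Lambda=\ln\frac{16n}{\delta\varepsilon}$. Under Assumption~\ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item $\mP\bigl(\min_{0\le t\le s_{k+1}}\cL(\w_t)\le\varepsilon\bigr)\ge1-\delta$;
\item $\E[(\tau-s_k)\wedge N_k\mid\cF_{s_k}]\le4n\Lambda^2/\gamma^2$ almost
surely;
\item $s_{k+1}\le10n\Lambda^3/(\delta\gamma^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
One application of Lemma~\ref{lem:steps}(b) to the whole run gives
$\sum_{t<s_{k+1}}\eta_t\cL_{i_t}(\w_t)\le3\delta N_k/(4n)$. This holds on every
path, so it survives conditioning on $\cF_{s_k}$. The details are in
Appendix~\ref{app:block}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

The phases of the schedule \eqref{eq:schedule} need not appear in its analysis.
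A shift of $\ln S_t$ absorbs them into the prefactor $C$ and leaves the optimal
exponent intact. We have not optimized $C$, and our lower bound concerns this
schedule only. A natural next question is whether any predetermined schedule that
keeps the loss monotone can improve on the power $t^{1/3}$, uniformly in $n$.

\appendix

\section{Main Proofs}

\subsection{Analysis with Gradient Descent}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
\emph{First claim.}
By Lemma~\ref{lem:steps}(a), it suffices to prove $\cL(\w_t)\le1/\eta_t$. For
$t=0$ this holds because $\cL(\mathbf0)=\ln2$ and $\|\nabla\cL\|\le1$. Suppose it
holds at times $0,\dots,t$. Then $\cL(\w_{t+1})\le\cL(\w_k)$ for all $k\le t$, by
Lemma~\ref{lem:steps}(a). Take $\beta=|\ln S_t|$, so that $S_te^{-\beta}\le1$.
Lemma~\ref{lem:steps}(b) with $\bu=\bu_\beta$, together with \eqref{eq:comp},
gives
\[
S_t\,\cL(\w_{t+1})\le\gamma^2\sum_{k=0}^t\eta_k\cL(\w_k)
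\le\beta^2+2FS_te^{-\beta}\le\ln^2S_t+2F\le2M_t .
\]
Thus $\cL(\w_{t+1})\le2M_t/S_t=1/\eta_{t+1}$, which completes the induction.

\medskip\noindent
\emph{Second claim.}
Define
\[
r_t=\ln S_t+A,\qquad A=2e^{\|\w_0\|}+|\ln S_0|-\ln S_0 .
\]
Since $S_t\ge S_0$, the triangle inequality gives
$|\ln S_t|\le(\ln S_t-\ln S_0)+|\ln S_0|$, that is,
$r_t\ge|\ln S_t|+2e^{\|\w_0\|}$. As $F\le e^{\|\w_0\|}$, it follows that
\[
r_t\ge2\qquad\text{and}\qquad r_t^2\ge M_t+1\qquad\text{for all }t\ge0 .
\]
The schedule gives $S_{t+1}/S_t=1+\gamma^2/(2M_t)$. Using $\ln(1+x)\ge x/(1+x)$
and $\gamma\le1$, we get
\begin{equation}\label{eq:increment}
r_{t+1}-r_t=\ln\Bigl(1+\frac{\gamma^2}{2M_t}\Bigr)
\ge\frac{\gamma^2}{2M_t+\gamma^2}\ge\frac{\gamma^2}{2r_t^2}.
\end{equation}
Hence $r_{t+1}^3-r_t^3\ge3r_t^2(r_{t+1}-r_t)\ge c^3$, and so
$r_t\ge\rho_t:=(8+c^3t)^{1/3}\ge2$. Since $c\le2$, we have
$c(t+1)^{1/3}\le\rho_t\le2(t+1)^{1/3}$. The function $r^2e^{-r}$ decreases on
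$[2,\infty)$, so for every $t\ge0$,
\[
\cL(\w_{t+1})\le\frac{2M_t}{S_t}\le2e^Ar_t^2e^{-r_t}
\le2e^A\rho_t^2e^{-\rho_t}\le8e^A\,(t+1)^{2/3}e^{-c(t+1)^{1/3}} .
\]
This is the claim with $C=8e^A$, which depends only on $\gamma$ and $\|\w_0\|$.
If $\w_0=\mathbf0$, then $S_0\ge\gamma^2$, so $A\le2+4\ln(1/\gamma)$ and
$C\le8e^2/\gamma^4<60/\gamma^4$.
\end{proof}

\begin{remark}[The constant $c$ is optimal for this schedule]
Take $n=d=1$, $\z_1=\gamma$ and $\w_0=0$, and put $a_t=\gamma\w_t$. The increment
$a_{t+1}-a_t=\gamma^2\eta_tq_1(\w_t)$ is at most $\gamma^2\eta_te^{-a_t}$, and it
lies in $[0,1]$ by the first claim. Since $e^h\le1+2h$ on $[0,1]$, we obtain
$e^{a_{t+1}}\le e^{a_t}+2\gamma^2\eta_t$, and hence $e^{a_{t+1}}\le1+2S_t$.
Therefore $\cL(\w_{t+1})\ge q_1(\w_{t+1})\ge1/(2+2S_t)$. On the other hand,
$r_t\to\infty$ gives $M_t\sim r_t^2$, so the equality in \eqref{eq:increment}
yields $r_{t+1}^3-r_t^3\to c^3$. Thus $\ln S_t\sim ct^{1/3}$ and
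$\cL(\w_t)\ge\exp(-(c+o(1))t^{1/3})$.
\end{remark}

\subsection{Analysis with Stochastic Gradient Descent}\label{app:sgd}

Two observations apply to both stochastic methods. Put
$p_t=\eta_t\cL_{i_t}(\w_t)\in(0,1]$. First, Lemma~\ref{lem:steps}(b) and
\eqref{eq:comp} with $\w_0=\mathbf0$ show that, on every sample path,
\begin{equation}\label{eq:path}
\sum_{t<T}p_t\le\frac{\beta^2}{\gamma^2}+2e^{-\beta}\sum_{t<T}\eta_t
\qquad\text{for all integers }T\ge0\text{ and all }\beta\ge0 .
\end{equation}
Second, suppose $\cL(\w_t)$ exceeds the tolerance in use at time $t$. Then so
does some $\cL_i(\w_t)$, and drawing that index makes $p_t=1$. The iterate $\w_t$
is $\cF_t$-measurable, while $i_t$ is uniform and independent of $\cF_t$.
Therefore
\begin{equation}\label{eq:hit}
\mathbf1\{t<\tau\}\le n\,\E[p_t\mid\cF_t].
\end{equation}
This holds for all $t\ge0$ in the setting of Theorem~\ref{thm:sgd}, and for
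$s_k\le t<s_{k+1}$ in that of Theorem~\ref{thm:block}.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $\beta=\ln(4n/\varepsilon)$, so that $2e^{-\beta}\eta_t\le1/(2n)$ and
$n\beta^2/\gamma^2=K/2$. Multiply \eqref{eq:hit} by the $\cF_t$-measurable
variable $\mathbf1\{t<\tau\}$, sum over $t<T$ and take expectations. Applying
\eqref{eq:path} at the time $\tau\wedge T$ gives
\[
\E[\tau\wedge T]\le n\,\E\sum_{t<\tau\wedge T}p_t
\le\frac K2+\frac12\,\E[\tau\wedge T].
\]
So $\E[\tau\wedge T]\le K$, and $\E[\tau]\le K$ by monotone convergence. The
probability bound is Markov's inequality.
\end{proof}

\subsection{Analysis with Block Adaptive SGD}\label{app:block}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Write $s=s_k$ and $N=N_k$, and take $\beta=\ln\frac{8n}{\delta\varepsilon_k}$.
The block lengths are nondecreasing, so
$\sum_{t<s+N}\eta_t\le\sum_{j\le k}N_j/\varepsilon_j\le2N/\varepsilon_k$. Also
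$\beta^2/\gamma^2\le\delta N/(4n)$ by the definition of $N$. Hence
\eqref{eq:path} gives
$\sum_{t<s+N}p_t\le\frac{\delta N}{4n}+\frac{\delta N}{2n}$ on every path.
Summing \eqref{eq:hit} over the block and conditioning on $\cF_s$, we get
\[
\E[(\tau-s)\wedge N\mid\cF_s]
\le n\,\E\Bigl[\,\sum_{t=s}^{s+N-1}p_t\Bigm|\cF_s\Bigr]\le\frac34\,\delta N
\qquad\text{almost surely}.
\]
Markov's inequality gives $\mP(\tau\ge s+N)\le3\delta/4$, which implies (i).
By the choice of $k$ we have $\varepsilon_k>\varepsilon/2$. Thus
$\beta\le\Lambda$ and $N\le5n\Lambda^2/(\delta\gamma^2)$, and the display yields
(ii). Finally, $2^k<2/\varepsilon$ gives
$k+1\le\log_2(4/\varepsilon)\le2\Lambda$, so (iii) follows from
$s_{k+1}\le(k+1)N$.
\end{proof}

\section{Results Adapted from Prior Works}\label{app:adapted}

The sources of the two arguments below are given in Section~\ref{sec:rel}.

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
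(a) Write $q_i=q_i(\w)$, $\bar q=\frac1n\sum_iq_i$ and
$\g=\nabla\cL(\w)=-\frac1n\sum_iq_i\z_i$. Put $h_i=\eta\,\z_i^\top\g$. By
\eqref{eq:self}, $|h_i|\le\eta\|\g\|\le1$. Since $\ln(1+x)\le x$ and
$e^h\le1+h+h^2$ for $|h|\le1$,
\[
\cL_i(\w-\eta\g)-\cL_i(\w)=\ln\bigl(1+q_i(e^{h_i}-1)\bigr)
\le q_ih_i+q_i\,\eta^2\|\g\|^2 .
\]
Averaging over $i$ gives
$\cL(\w-\eta\g)-\cL(\w)\le-\eta\|\g\|^2(1-\eta\bar q)$. The right side is
negative, because $\eta\bar q<\eta\cL(\w)\le1$ and because
$\g^\top\w^\star\le-\gamma\bar q<0$ forces $\g\ne\mathbf0$.

\medskip\noindent
(b) Expand the square, use convexity and \eqref{eq:self}, and then use
$\eta_kf_k(\w_k)\le1$:
\begin{align*}
\|\w_{k+1}-\bu\|^2-\|\w_k-\bu\|^2
&\le2\eta_k\bigl(f_k(\bu)-f_k(\w_k)\bigr)+\bigl(\eta_kf_k(\w_k)\bigr)^2\\
&\le2\eta_kf_k(\bu)-\eta_kf_k(\w_k).
\end{align*}
Sum over $k<t$ and drop the term $\|\w_t-\bu\|^2\ge0$.
\end{proof}

\end{document}
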